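\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{mdframed}
\usepackage{hyperref}

\newmdenv[linewidth=2pt,font=\bfseries]{questionbox}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\ER}{\exists\mathbb{R}}

\title{Optimal Stochastic L-System Inference Is Universal and $\ER$-Complete over One Letter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of finding a stochastic Lindenmayer system (L-system) that generates a given sequence of strings with the highest probability. Lotfi and McQuillan translated this problem into a nonlinear program and asked for faster methods. We prove a converse: every system of polynomial inequalities on a cube can be translated, in polynomial time, into a sequence of strings over a single letter whose optimal L-systems correspond exactly to the solutions, whenever solutions exist. Consequently, the threshold version of the problem is complete for the existential theory of the reals, already over one letter. Optimal probabilities can generate any real number field, they can be doubly exponentially small, and the set of optimal systems can be homeomorphic to any finite simplicial complex. All of this also holds when erasing productions are forbidden. When they are allowed, the optimum for one-letter sequences of total length $n$ is NP-hard to approximate within a factor $2^{n^{1-\epsilon}}$, for every $\epsilon>0$.
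\end{abstract}

\section{Introduction}

L-systems are parallel rewriting systems that Lindenmayer proposed as a model of development \cite{lindenmayer}, and they have become a standard way to describe the growth of plants \cite{abop}. In a deterministic L-system each letter has one production. In a stochastic L-system each occurrence of a letter chooses its production at random, so that a single system can describe a population. The inference problem asks for a system that explains an observed sequence of strings.

The complexity of deterministic inference is known. The problem has a polynomial-time algorithm for each fixed alphabet \cite{mbp}, and it is NP-complete when the alphabet is part of the input \cite{duffy}. Explicit reductions to independent set and to SAT appear in \cite{lmr}.

For stochastic systems, Bernard and McQuillan gave a heuristic \cite{bernard}. Lotfi and McQuillan \cite{lm} then treated two exact problems. The first is to maximize the probability of a single derivation of the sequence. They showed that this is a finite search, because the best probabilities for a derivation are the relative frequencies of its productions. The second is to maximize the total probability of the sequence over all of its derivations. They expressed this as the maximization of a polynomial under linear constraints, proposed an algorithm that calls a nonlinear programming solver, and left the design of faster methods open. A sequence can be given probability $1$ exactly when a deterministic system generates it, so \cite{duffy} implies that both problems are NP-hard over unbounded alphabets. We know of no stronger published lower bound. This bound says nothing about a fixed alphabet, and it leaves open whether the second problem also has a combinatorial solution.

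This paper shows that the second problem is as hard as solving arbitrary polynomial inequalities over the reals, even when the alphabet has \emph{one} letter. Theorem~\ref{thm:general} realizes every nonempty subset of a cube defined by non-strict integer polynomial inequalities as the set of optimal systems of a one-letter sequence. Theorem~\ref{thm:prop} does the same for systems without erasing productions. It follows that the threshold problem is complete for the class $\ER$ (Theorem~\ref{thm:complete}). Unless $\mathrm{NP}=\ER$, it therefore has no polynomial-time reduction to SAT, or to the threshold version of the single-derivation problem. The same construction rules out useful worst-case approximation guarantees (Theorem~\ref{thm:approx}).

A one-letter stochastic L-system is a Galton--Watson process. Our results thus apply to a classical statistical problem, the maximum likelihood estimation of an offspring distribution from generation sizes \cite{guttorp}. They contrast with the estimate of the offspring \emph{mean}, which is simply the number of children divided by the number of parents \cite{keiding}.

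Several earlier results concern related models. Maximizing likelihood is NP-hard for probabilistic automata over unbounded alphabets \cite{abe}, and for probabilistic grammars whose rules are part of the input \cite{cohen}. Identifiability within parameterized families of hidden Markov models is hard for the complement of $\ER$ \cite{zubia}. Universality theorems originate with Mn\"ev \cite{mnev}, and the form of our statements follows later examples such as \cite{aam,shitov}. The particular difficulty here is that a reduction chooses only a list of lengths. It cannot forbid productions, tie parameters together, or use separate letters for separate gadgets.

The remaining sections are arranged as follows. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:questions} poses our two questions and gives the basic tools. Section~\ref{sec:encoding} proves the inequality on which the constructions rest. Sections~\ref{sec:sets} and~\ref{sec:complexity} answer the two questions.

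\section{Preliminaries and Notation}\label{sec:prelim}

\subsection{Stochastic 0L-systems}

An \emph{S0L-system} $G=(V,\omega,P,p)$ consists of an alphabet $V$, an axiom $\omega\in V^*$, a finite set $P$ of productions $a\to y$ with $a\in V$ and $y\in V^*$, and positive probabilities $p(a\to y)$ that sum to $1$ for each $a$. Productions outside $P$ are given probability $0$. The system is \emph{propagating} if no production has an empty right side.

Let $\theta=(w_0,\dots,w_m)$, with $m\ge1$, be a sequence of nonempty strings, and put $|\theta|=\sum_j|w_j|$. Strings are always written out in full, and the axiom is always $w_0$. A \emph{derivation} $d$ of $\theta$ assigns a production to every letter of every $w_j$ with $j<m$, so that the right sides assigned in $w_j$ concatenate to $w_{j+1}$. Its probability $p(d)$ is the product of the probabilities of the assigned productions, and $p(\theta)=\sum_d p(d)$.

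A system is \emph{optimal} if it maximizes $p(\theta)$. When we work with propagating systems, the maximum is taken over propagating systems only. Only substrings of the $w_j$ are useful as right sides, so the maximum exists by compactness.

Over the alphabet $\{A\}$ we write $p_k=p(A\to A^k)$, and we abbreviate the step from $A^\ell$ to $A^s$ as $\ell\Rightarrow s$. This step has probability
\[
p^{*\ell}(s)=\sum_{k_1+\dots+k_\ell=s}p_{k_1}\cdots p_{k_\ell},
\]
and $p(\theta)$ is the product of the probabilities of the steps. We use the same convolution notation for other sequences of numbers.

\begin{example}
Let $\theta=(A,A,AA,AA,A)$. Then
\[
p(\theta)=p_1\cdot p_2\cdot(p_1^2+2p_0p_2)\cdot 2p_0p_1 .
\]
For fixed $p_1>0$ this increases with $p_0p_2$, so an optimal system has $p_0=p_2=t$ and $p_1=1-2t$. Differentiation gives $36t^3-32t^2+10t-1=0$. This cubic is increasing, and its real root $t\approx0.195$ is irrational. Thus the optimal probabilities are not the relative frequencies of any derivation.
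\end{example}

\subsection{The existential theory of the reals}

The class $\ER$ consists of the decision problems that have a polynomial-time many-one reduction to the following one: does a given system of integer polynomial equations and inequalities have a real solution? One has $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$; see \cite{canny} and the survey \cite{compendium}.

By a \emph{basic set} we mean a set
\[
S=\{\xi\in[0,1]^r:\psi_1(\xi)\ge0,\dots,\psi_e(\xi)\ge0\},
\]
where the $\psi_i$ are integer polynomials, given as lists of monomials with coefficients in binary and exponents in unary. An equation counts as two inequalities.

Abrahamsen, Adamaszek and Miltzow \cite[Theorem~7]{aam} proved that it is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. The substitution $x=(1+3\xi)/2$ shows that nonemptiness of basic sets is $\ER$-hard.

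\section{Main Questions and Mathematical Tools}\label{sec:questions}

The nonlinear program of \cite[Theorem~5.1]{lm} has a special form, which a better method might hope to exploit. The following questions ask how special it really is.

\begin{questionbox}
Question A: Which sets occur as the set of optimal S0L-systems of a sequence $\theta$?
\end{questionbox}

\begin{questionbox}
Question B: Given $\theta$ and a rational number $\tau$ in binary, how hard is it to decide whether some S0L-system has $p(\theta)\ge\tau$?
\end{questionbox}

Our first tool is the standard stationarity condition behind the EM algorithm \cite{dlr}.

\begin{lm}\label{lm:count}
Let $\theta$ be a sequence over $\{A\}$, let $M=\sum_{j<m}|w_j|$, and let $p$ be optimal, among all systems or among propagating systems, with $p(\theta)>0$. For every allowed production $A\to A^k$,
\[
\frac{\partial\log p(\theta)}{\partial p_k}\le M .
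\]
Moreover, $Mp_k$ is the expected number of uses of this production in a derivation $d$ drawn with probability $p(d)/p(\theta)$.
\end{lm}

\begin{proof}
At a maximum on a simplex, the partial derivatives of $\log p(\theta)$ are at most a common value $\lambda$, with equality wherever $p_k>0$. The polynomial $p(\theta)$ is homogeneous of degree $M$, so Euler's identity gives $\lambda=M$. Hence $Mp_k=p_k\,\partial\log p(\theta)/\partial p_k$ for all allowed $k$. Finally, $p_k\,\partial p(d)/\partial p_k$ is $p(d)$ times the number of uses of $A\to A^k$ in $d$.
\end{proof}

The second tool is a normal form for basic sets.

\begin{df}\label{df:gates}
A \emph{gate system} $\Gamma$ has variables $x_\alpha\in[0,1]$, for $\alpha$ in a finite set $I$, and constraints of two kinds.
\begin{itemize}
\item A \emph{sum gate} $(Q,q)$ requires $\sum_{\alpha\in Q}x_\alpha=q$. Here $Q\subseteq I$ has two or three elements, and $q$ is an integer with $0<q<|Q|$.
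\item A \emph{product gate} $(\alpha,\beta,\gamma,\delta)$, on four distinct indices, requires $x_\gamma=1-x_\alpha x_\beta$ and $x_\delta=(1-x_\alpha)(1-x_\beta)$.
\end{itemize}
Each index must lie in at most one product gate. The system must also be \emph{balanced}: $I$ is partitioned into pairs $\{\alpha,\bar\alpha\}$ such that $x_\alpha+x_{\bar\alpha}=1$ is a gate, and $\alpha,\bar\alpha$ lie in equally many sum gates and in equally many product gates.
\end{df}

\begin{lm}\label{lm:gates}
Given a basic set $S$, one can compute in polynomial time a gate system whose solution set is $\{(\xi,\Psi(\xi)):\xi\in S\}$, where $\Psi$ is a polynomial map with rational coefficients.
\end{lm}

\begin{proof}
Start with the variables $\xi_1,\dots,\xi_r$. The gate $x+x'=1$ produces the complement of a variable, and two complements produce a fresh copy. Three new variables with pairwise sums $1$ produce the constant $1/2$. To multiply two variables, use fresh copies of them as the first two entries of a product gate whose other entries are new, and complement the third entry. To add two variables, require fresh copies of them and a new variable to sum to $1$, and complement the new variable. An addition is solvable exactly when the sum is at most $1$, and the other operations are always solvable. Every new variable is a rational polynomial in the old ones.

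Write each defining polynomial as $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are nonzero and have nonnegative integer coefficients. Let $2^b$ be the least power of two that exceeds the sum of all these coefficients. Expanding the coefficients in binary, we can compute $2^{-b}\psi^+$ and $2^{-b}\psi^-$ with polynomially many operations, all with results in $[0,1]$. Then add $2^{-b}\psi^-$ to the complement of $2^{-b}\psi^+$. This is solvable exactly when $\psi\ge0$.

To balance the system, introduce a new index $\bar\alpha$ for each index $\alpha$. For each existing sum gate $(Q,q)$ add $(\bar Q,|Q|-q)$, and for each existing product gate $(\alpha,\beta,\gamma,\delta)$ add $(\bar\alpha,\bar\beta,\bar\delta,\bar\gamma)$. Finally, add all the gates $x_\alpha+x_{\bar\alpha}=1$. Given these last gates, each barred gate is equivalent to the gate it came from.
\end{proof}

\section{Encoding Gates in a Likelihood}\label{sec:encoding}

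The idea is to store a variable in the way probability is divided between two productions $A\to A^a$ and $A\to A^{a+1}$. The main terms of the step $2\Rightarrow a+1$ are $2(p_1p_a+p_0p_{a+1})$. When $p_0=p_1$, this step rewards the sum $p_a+p_{a+1}$ and leaves the division free. Further steps $2\Rightarrow s$ will express the gates. We must show that nothing is gained by separating $p_0$ from $p_1$, or by using unintended productions. This dictates how often each step is repeated.

Fix a gate system $\Gamma$, and let $n\ge2$ be its total number of variables and gates. The construction has an integer parameter $T$. We write
\[
X\lesssim Y\quad\text{if}\quad X\le n^cY\ \text{ for an absolute constant }c .
\]
In particular, $c$ does not depend on $T$. Statements are made for all $T\ge n^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Only finitely many implied constants occur, so one $c_0$ serves for all of them. The reductions take $T=n^{c_0}$.

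\subsection{Coordinates and tests}

We use the following nonnegative real \emph{coordinates}. Each coordinate $v$ has a \emph{scale} $t(v)$.
\begin{itemize}
\item There are two coordinates $\mu_0,\mu_1$ of scale $T^{14}$.
\item Each $\alpha\in I$ has two coordinates $x_\alpha,y_\alpha$ of scale $T^8$.
\item Each sum gate $g=(Q,q)$ has coordinates $u_{g,\alpha}$, for $\alpha\in Q$, of scale $T^{12}$.
\item Each product gate $g=(\alpha,\beta,\gamma,\delta)$ has coordinates $u_{g,\gamma},u_{g,\delta}$ of scale $T^8$.
\item There is one spare coordinate $\iota$. Its scale is a positive integer $t(\iota)\lesssim T^8$, to be chosen later.
\end{itemize}
Define
\[
h_\alpha=T^8-T^4\cdot\#\{\text{sum gates containing }\alpha\}-\#\{\text{product gates containing }\alpha\}
\]
and $H=\sum_\alpha h_\alpha$. Since $\Gamma$ is balanced, $h_\alpha=h_{\bar\alpha}$, and so $H$ is even.

A \emph{test} is one of the polynomials $f$ in the following table. It has a positive integer multiplicity $\nu(f)$ and a scale $t(f)$.
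\begin{center}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{llll}
\hline
 & test $f$ & $\nu(f)$ & $t(f)$\\
\hline
linear tests & $\mu_0$ and $\mu_1$ & $T^{14}-H/2$ & $T^{14}$\\
 & each $u$ of a sum gate & $T^{12}-T^4$ & $T^{12}$\\
 & each $u$ of a product gate & $T^8-1$ & $T^8$\\
 & $\iota$ & $t(\iota)$ & $t(\iota)$\\
\hline
variable $\alpha$ & $\mu_1x_\alpha+\mu_0y_\alpha$ & $h_\alpha$ & $T^{22}$\\
\hline
sum gate $g$ & $\frac1q\sum_{\alpha\in Q}u_{g,\alpha}x_\alpha$ & $qT^4$ & $qT^{20}$\\
 & $\frac1{|Q|-q}\sum_{\alpha\in Q}u_{g,\alpha}y_\alpha$ & $(|Q|-q)T^4$ & $(|Q|-q)T^{20}$\\
\hline
product gate $g$ & $x_\alpha x_\beta+u_{g,\gamma}x_\gamma$ & $1$ & $T^{16}$\\
 & $x_\alpha y_\beta+y_\alpha x_\beta+u_{g,\gamma}y_\gamma+u_{g,\delta}x_\delta$ & $1$ & $T^{16}$\\
 & $y_\alpha y_\beta+u_{g,\delta}y_\delta$ & $1$ & $T^{16}$\\
\hline
\end{tabular}
\end{center}
The variable tests and the gate tests are called \emph{quadratic}. An assignment to the coordinates is a \emph{standard point} if all linear tests equal $1$, $y_\alpha=1-x_\alpha$ for all $\alpha$, and $(x_\alpha)$ solves $\Gamma$. Reading down the table shows that the standard points are exactly the nonnegative assignments at which every test equals $1$.

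Let $D=\sum_{f\text{ quadratic}}\nu(f)$, and put
\begin{equation}\label{eq:N}
N=\sum_{v\text{ linear}}\nu(v)+2D=\sum_{v\text{ linear}}t(v)+|I|\,T^8 .
\end{equation}
Here and below, ``$v$ linear'' ranges over the linear tests. To check the second equality, let $n_1$ be the sum of $|Q|$ over the sum gates, and let $n_2$ be the number of product gates. The three quantities $\sum_{v\text{ linear}}(t(v)-\nu(v))$, $D$ and $|I|T^8$ equal $H+T^4n_1$ plus $2n_2$, $3n_2$ and $4n_2$, respectively. Notice that $D\lesssim T^8$ and $N\lesssim T^{14}$, and that $\sum_vt(v)v=N$ at every standard point.

\subsection{The main inequality}

The next lemma starts from the estimate $\log\eta\le\eta-1$ used in Gibbs' inequality. In its applications, $\sigma$ measures the probability given to unintended productions, and the $\rho_i$ measure the benefit obtained from them.

\begin{lm}\label{lm:main}
List the tests as $f_1,f_2,\dots$, with each test $f$ listed $\nu(f)$ times. Suppose that the coordinates, a number $\sigma\ge0$, and numbers $\rho_i\ge0$ satisfy
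\[
\textup{(a)}\ \sum_v t(v)v+\sigma=N,\qquad
\textup{(b)}\ v\lesssim1\text{ for every coordinate }v,\qquad
\textup{(c)}\ \sum_i\rho_i\lesssim\frac{\sigma}{T}.
\]
Then $F=\sum_i\log(f_i+\rho_i)$ satisfies $F\le0$ and
\begin{equation}\label{eq:stable}
\sigma+\sum_i(f_i-1)^2\lesssim-F .
\end{equation}
Moreover, $F=0$ if and only if $\sigma=0$ and the point is standard.
\end{lm}

The constant in \eqref{eq:stable} and the required $c_0$ depend only on the constants in (b) and (c).

\begin{proof}
We may assume $F>-\infty$. Let $\varphi(\eta)=\eta-1-\log\eta\ge0$ and $E=\sigma+\sum_i\varphi(f_i+\rho_i)$. Then
\begin{equation}\label{eq:F}
F=-E+B+\sum_i\rho_i,\qquad\text{where }B=\sigma+\sum_i(f_i-1).
\end{equation}
We will show that $|B|\lesssim E/T$.

\emph{Step 1: $E$ controls the tests.} Taylor's theorem gives $\varphi(\eta)\ge(\eta-1)^2/(2\max(1,\eta)^2)$, and (b) gives $0\le f_i\lesssim1$. If $\rho_i\le1$, then
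\[
(f_i-1)^2\le2(f_i+\rho_i-1)^2+2\rho_i\lesssim\varphi(f_i+\rho_i)+\rho_i .
\]
If $\rho_i>1$, then $(f_i-1)^2\lesssim\rho_i$. Summing over $i$ and using (c), we get
\begin{equation}\label{eq:squares}
\sum_f\nu(f)(f-1)^2\lesssim E .
\end{equation}
Put $e_\alpha=x_\alpha+y_\alpha-1$. Apply \eqref{eq:squares} to the linear tests, and then, using (b), to the variable tests. This gives
\begin{equation}\label{eq:small}
|\mu_j-1|\lesssim T^{-7}\sqrt E,\qquad
|u_{g,\alpha}-1|\lesssim T^{-4}\sqrt E,\qquad
|e_\alpha|\lesssim T^{-4}\sqrt E ,
\end{equation}
for gates $g$ of both kinds. The two tests of the gate $x_\alpha+x_{\bar\alpha}=1$ have multiplicity $T^4$. Together with \eqref{eq:small} and (b), they show that $|x_\alpha+x_{\bar\alpha}-1|$ and $|y_\alpha+y_{\bar\alpha}-1|$ are $\lesssim T^{-2}\sqrt E$. Since $h_\alpha=h_{\bar\alpha}\le T^8$, we obtain
\begin{equation}\label{eq:balance}
\Bigl|\sum_\alpha h_\alpha(x_\alpha-\tfrac12)\Bigr|+\Bigl|\sum_\alpha h_\alpha(y_\alpha-\tfrac12)\Bigr|\lesssim T^6\sqrt E .
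\end{equation}

\emph{Step 2: the first-order terms of $B$ cancel.} The contribution of a sum gate to $\sum_i(f_i-1)$ is
\[
T^4\sum_{\alpha\in Q}\bigl(u_{g,\alpha}(1+e_\alpha)-1\bigr).
\]
The contribution of a product gate is
\[
\bigl((1+e_\alpha)(1+e_\beta)-1\bigr)+\bigl(u_{g,\gamma}(1+e_\gamma)-1\bigr)+\bigl(u_{g,\delta}(1+e_\delta)-1\bigr).
\]
Expand these using $ab-1=(a-1)+(b-1)+(a-1)(b-1)$. The variable $\alpha$ contributes $h_\alpha$ times
\[
e_\alpha+\tfrac12(\mu_0-1)+\tfrac12(\mu_1-1)+(\mu_1-1)(x_\alpha-\tfrac12)+(\mu_0-1)(y_\alpha-\tfrac12).
\]
Now add the contributions $\nu(v)(v-1)$ of the linear tests. By the choice of multiplicities, each $v-1$ with $v$ linear receives the total coefficient $t(v)$, and each $e_\alpha$ receives $T^8$. By (a) and \eqref{eq:N}, these first-order terms sum to $-\sigma$. What remains is
\begin{align*}
B={}&(\mu_1-1)\sum_\alpha h_\alpha(x_\alpha-\tfrac12)+(\mu_0-1)\sum_\alpha h_\alpha(y_\alpha-\tfrac12)\\
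&+T^4\sum_{\text{sum gates}}\ \sum_{\alpha\in Q}(u_{g,\alpha}-1)e_\alpha\\
&+\sum_{\text{product gates}}\bigl(e_\alpha e_\beta+(u_{g,\gamma}-1)e_\gamma+(u_{g,\delta}-1)e_\delta\bigr).
\end{align*}

\emph{Step 3: conclusion.} By \eqref{eq:small} and \eqref{eq:balance}, the three lines have absolute values $\lesssim T^{-1}E$, $\lesssim T^{-4}E$ and $\lesssim T^{-8}E$. Also $\sum_i\rho_i\lesssim E/T$ by (c). For large $T$, equation \eqref{eq:F} therefore gives $F\le-E/2$. With \eqref{eq:squares}, this proves \eqref{eq:stable}. If $F=0$, then $\sigma=0$ and all tests equal $1$. Conversely, $\sigma=0$ forces every $\rho_i$ to vanish, and then $F=0$ at a standard point.
\end{proof}

\subsection{Placing the coordinates on one letter}

\begin{df}
A \emph{placement} consists of distinct nonnegative integers $k(v)$, one for each coordinate, and an integer $s(f)$ for each quadratic test, such that
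\[
k(v)+k(v')=s(f)\iff vv'\text{ is a monomial of }f .
\]
The case $v=v'$ is included. We call $k(v)$ the \emph{position} of $v$. A nonnegative integer that is not a position is \emph{stray}.
\end{df}

\begin{lm}\label{lm:place}
One can compute in polynomial time, independently of $T$, an integer $K\lesssim1$ and a placement in which $k(\mu_0)=0$, $k(\mu_1)=1$, $k(\iota)=2$, and all other positions and all $s(f)$ lie in $[3,K]$.
\end{lm}

\begin{proof}
Choose positive integers $b_\alpha$ for the variables and $b_g$ for the sum gates that satisfy no relation $\sum\epsilon_ib_i=0$ with integer coefficients and $0<\sum|\epsilon_i|\le8$. As for Sidon sets, this can be done greedily, since each choice must avoid at most $8(2n+1)^7$ values. The largest chosen number $b$ then satisfies $b\lesssim1$.

Put $a_\alpha=10(9b+b_\alpha)$. Put $s_g=10(18b+b_g)$ for a sum gate, and $s_g=a_\alpha+a_\beta$ for a product gate $(\alpha,\beta,\gamma,\delta)$. Define
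\[
k(x_\alpha)=a_\alpha,\qquad k(y_\alpha)=a_\alpha+1,\qquad k(u_{g,\alpha})=s_g-a_\alpha\quad\text{for a sum gate},
\]
\[
k(u_{g,\gamma})=s_g-a_\gamma,\qquad k(u_{g,\delta})=s_g-a_\delta+1\quad\text{for a product gate}.
\]
The test of the variable $\alpha$ gets $s(f)=a_\alpha+1$. The tests of a gate $g$ get $s_g$, $s_g+1$ and, for a product gate, $s_g+2$, in the order of the table.

Each of these numbers, and each of $0,1,2$, is given by an expression $90bj+10\lambda+o$. Here the \emph{level} $j$ and the \emph{offset} $o$ lie in $\{0,1,2\}$, and $\lambda$ is an integer linear form in the $b_i$. The absolute values of its coefficients sum to at most $3$ for a position, and to at most $2$ for an $s(f)$. Consider an equation $k(v)=k(v')$ or $k(v)+k(v')=s(f)$. Reduction modulo $10$ shows that it holds for the offsets. The forms on the two sides differ in value by at most $8b$, so it holds for the levels. By the choice of the $b_i$, it then holds for the forms, coefficient by coefficient. In particular the positions are distinct. We now find all pairs with $k(v)+k(v')=s(f)$.

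A variable test has level $1$ and form $b_\alpha$. Thus one coordinate is $\mu_0$, $\mu_1$ or $\iota$, and the other is $x_\alpha$ or $y_\alpha$.

A test of a sum gate has form $b_g$. Thus exactly one coordinate is some $u_{g,\alpha}$, and the other is $x_\alpha$ or $y_\alpha$.

A test of a product gate $g=(\alpha,\beta,\gamma,\delta)$ has level $2$ and form $b_\alpha+b_\beta$, so both coordinates have level $1$. Neither is a $u$ of a sum gate $g'$, because $b_{g'}$ could not cancel. Two $u$'s of product gates would leave a negative coefficient, because product gates are disjoint. If exactly one $u$ of a product gate occurs, the other coordinate must cancel its negative term, and that gate must be $g$. This pairs $u_{g,\gamma}$ with $x_\gamma$ or $y_\gamma$, or pairs $u_{g,\delta}$ with $x_\delta$ or $y_\delta$. If no $u$ occurs, one of $x_\alpha,y_\alpha$ is paired with one of $x_\beta,y_\beta$.

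In all three cases, the pairs with the correct total offset are exactly the monomials in the table.
\end{proof}

Given a placement and a finitely supported nonnegative sequence $z=(z_k)_{k\ge0}$ with sum $N$, we read off
\begin{equation}\label{eq:read}
v=\frac{z_{k(v)}}{t(v)},\qquad \sigma=\sum_{k\text{ stray}}z_k .
\end{equation}
Condition (a) of Lemma~\ref{lm:main} then holds automatically.

\begin{lm}\label{lm:conv}
For any placement and any quadratic test $f$,
\[
\tfrac12z^{*2}(s(f))=t(f)(f+\rho_f),
\]
where $\rho_f\ge0$, and $\rho_f=0$ if $\sigma=0$. If all coordinates are $\lesssim1$ and $\sigma\lesssim T^8$, then $\sum_f\nu(f)\rho_f\lesssim\sigma/T^2$.
\end{lm}

\begin{proof}
By the definition of a placement and the choice of scales, the pairs of positions contribute exactly $t(f)f$. The other pairs contribute at most $\sum_{k\text{ stray}}z_kz_{s(f)-k}$.

For a gate test, this sum is at most $\sigma N\lesssim\sigma T^{14}$, while $\nu(f)/t(f)=T^{-16}$. For the test of a variable $\alpha$, the index $s(f)-k$ cannot be $k(\mu_0)$ or $k(\mu_1)$, since $k$ would then be the position of $y_\alpha$ or $x_\alpha$. All other entries of $z$ are $\lesssim T^{12}$. So the sum is $\lesssim\sigma T^{12}$, while $\nu(f)/t(f)\le T^{-14}$. There are at most $3n$ quadratic tests.
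\end{proof}

\section{Determining the Possible Sets of Optimal Systems}\label{sec:sets}

We can now answer Question A. Consider either the class of all S0L-systems over $\{A\}$ or the class of propagating ones.

\begin{df}
A sequence $\theta$ over $\{A\}$ and a rational $\tau>0$ \emph{encode} a basic set $S\subseteq[0,1]^r$ in the class if the following hold.
\begin{enumerate}
\item Every system in the class has $p(\theta)\le\tau$.
\item There are polynomials $\chi_k\in\mathbb Q[\xi_1,\dots,\xi_r]$, finitely many of them nonzero, such that the systems in the class with $p(\theta)=\tau$ are exactly those given by $p_k=\chi_k(\xi)$ with $\xi\in S$.
\item There are indices $k_1,\dots,k_r$ and a rational $\lambda\in(0,1]$ such that $\chi_{k_i}=\lambda\xi_i$.
\end{enumerate}
\end{df}

If $S$ is nonempty, the optimal systems therefore form a homeomorphic copy of $S$. If $S$ is empty, the optimum is strictly less than $\tau$.

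\begin{thm}\label{thm:general}
Given a basic set $S$, one can compute in polynomial time a pair $(\theta,\tau)$ that encodes $S$ in the class of all S0L-systems over $\{A\}$.
\end{thm}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lm:gates}, the placement from Lemma~\ref{lm:place}, and $t(\iota)=D$. The sequence $\theta$ begins with a step $\ell_0\Rightarrow1$ and continues with the following loops:
\begin{enumerate}
\item $\nu(u)$ copies of $1\Rightarrow k(u)\Rightarrow1$, for each coordinate $u$ of a gate;
\item $\nu(f)$ copies of $1\Rightarrow2\Rightarrow s(f)\Rightarrow1$, for each quadratic test $f$;
\item some copies of $1\Rightarrow1$.
\end{enumerate}
A step $1\Rightarrow k$ has probability $p_k$, and a step $k\Rightarrow1$ has probability $kp_1p_0^{k-1}$. These steps, within the loops of the first two kinds, contribute exponents $\lesssim T^{12}$ to $p_0$ and $p_1$. Since $\nu(\mu_0)=\nu(\mu_1)\ge T^{14}/2$, we can choose $\ell_0$ to raise the exponent of $p_0$ to exactly $\nu(\mu_0)$. We then choose the number of loops $1\Rightarrow1$ to raise the exponent of $p_1$ to exactly $\nu(\mu_1)$. The steps $1\Rightarrow2$ contribute $p_2^{\nu(\iota)}$. Hence $|\theta|\lesssim T^{14}$ and
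\[
p(\theta)=C\prod_{v\text{ linear}}p_{k(v)}^{\nu(v)}\prod_{f\text{ quadratic}}\Bigl(\tfrac12p^{*2}(s(f))\Bigr)^{\nu(f)},
\]
where $C=\ell_0\prod_uk(u)^{\nu(u)}\prod_{f\text{ quadratic}}(2s(f))^{\nu(f)}$. This polynomial has degree $N$ by \eqref{eq:N}, so $N$ is the number of rewritten letters.

Put $z=Np$, and read the coordinates and $\sigma$ by \eqref{eq:read}. Set $\rho_i=0$ for linear tests, and take $\rho_i$ from Lemma~\ref{lm:conv} for quadratic tests. Then every system satisfies
\begin{equation}\label{eq:tau}
p(\theta)=\tau e^F,\qquad\text{where }\tau=CN^{-N}\prod_{\text{all tests }f}t(f)^{\nu(f)}
\end{equation}
and $F=\sum_i\log(f_i+\rho_i)$. Both $\theta$ and $\tau$ can be computed in polynomial time.

Let $p$ be optimal. By Lemma~\ref{lm:count}, $z_k$ is the expected number of uses of $A\to A^k$. Outside the steps $2\Rightarrow s(f)$, every derivation uses $A\to A^{k(v)}$ exactly $\nu(v)\le t(v)$ times for each linear test $v$, and it uses nothing else. The steps $2\Rightarrow s(f)$ account for $2D\lesssim T^8$ further uses. Each scale is at least $T^8$ or equal to $D$. Hence all coordinates are $\lesssim1$, and $\sigma\lesssim T^8$.

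Lemma~\ref{lm:conv} now gives condition (c), so Lemma~\ref{lm:main} applies. The optimum is therefore at most $\tau$. A system with $p(\theta)=\tau$ is optimal, so it has $\sigma=0$ and its coordinates form a standard point. Conversely, each standard point defines a system by $p_{k(v)}=t(v)v/N$, and this system has $F=0$. Lemma~\ref{lm:gates} supplies the polynomials $\chi_k$, with $\lambda=T^8/N$.
\end{proof}

The sequence just constructed shrinks repeatedly, so it relies on the erasing production. The next theorem removes this feature. A step that adds few letters to a long string plays the role of a step from $A$ or from $AA$.

\begin{thm}\label{thm:prop}
Given a basic set $S$, one can compute in polynomial time a pair $(\theta,\tau)$, with nondecreasing string lengths, that encodes $S$ in the class of propagating S0L-systems over $\{A\}$.
\end{thm}

\begin{proof}
Write $\pi_k=p_{k+1}$ for the probability of the production that adds $k$ letters. Call this production \emph{growing} if $k\ge1$.

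\emph{The sequence.} Take $\Gamma$ from Lemma~\ref{lm:gates} and the placement from Lemma~\ref{lm:place}. Set $t(\iota)=1$, $L=10K$ and $J=T^{60}$. Replace $k(v)$ by $L-k(v)$ for $v\ne\iota$, replace $k(\iota)$ by $J$, and replace $s(f)$ by $2L-s(f)$. The result is again a placement, and we keep the notation $k,s$ for it. It satisfies
\begin{equation}\label{eq:ranges}
\begin{gathered}
k(\mu_0)=L,\qquad k(\mu_1)=L-1,\\
0.9L\le k(v)\le L\quad(v\ne\iota),\qquad 1.9L\le s(f)\le2L-3 .
\end{gathered}
\end{equation}
The sequence starts at $A$ and has two phases. The first phase has $\nu(v)$ steps that add $k(v)$ letters, for each linear test $v$. Its last step is the single step that adds $J$ letters. The second phase has $T^{13}$ steps. For each quadratic test $f$, exactly $\nu(f)$ of them add $s(f)$ letters, and the other $T^{13}-D$ steps add nothing.

The first phase has at most $N$ steps, each starting from a length at most $LN<J$. Every step of the second phase starts from a length in $(J,2J]$. Thus the number $M$ of rewritten letters satisfies $T^{73}\le M\le3T^{73}$.

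\emph{Bounds at an optimum.} Let $\pi$ be optimal. By Lemma~\ref{lm:count}, $Y=M(1-\pi_0)$ is the expected number of uses of growing productions. By \eqref{eq:N}, between $N/2$ and $N$ steps add letters. Each of them uses at least one growing production. The step that adds $J$ letters uses at most $LN$, and each other step uses at most $2L$. Therefore
\[
N/2\le Y\le3LN,\qquad \pi_0^{LN}\ge1-LNY/M\ge\tfrac12 .
\]

Consider a first-phase step $\ell\Rightarrow\ell+k$, and let $\Pi$ be its probability. We have $\partial\Pi/\partial\pi_k=\ell\pi_0^{\ell-1}\ge1/2$. The other factors of $p(\theta)$ have nonnegative derivatives, so Lemma~\ref{lm:count} gives $\Pi\ge1/(2M)$. Let $X$ be the number of growing productions used in this step. Before conditioning on the outcome of the step, $X$ is binomial with parameters $\ell$ and $Y/M$. Hence
\[
\mathbb E\bigl[X\mathbf 1_{X\ge2}\mid\ell\Rightarrow\ell+k\bigr]\le\frac{\mathbb E[X(X-1)]}{\Pi}\le\frac{2\ell^2Y^2}{M}\lesssim T^{-17}.
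\]
The sum of these expectations over the first phase is at most $1$. When $X=1$, the growing production is the one that adds $k$ letters. The second phase uses at most $2LD$ growing productions. Thus, apart from at most $\nu(v)$ uses at $k(v)$ for each linear test $v$, the expected counts $M\pi_k$ with $k\ge1$ total at most $1+2LD\lesssim T^8$. Also $M\pi_J\le1$, since no derivation can use that production twice.

Put $z_0=0$ and $z_k=N\pi_k/(1-\pi_0)$ for $k\ge1$, and read the coordinates by \eqref{eq:read}. Since $z_k=(N/Y)M\pi_k\le2M\pi_k$, all coordinates are $\lesssim1$ and $\sigma\lesssim T^8$. In particular, the sum $Z$ of the $z_k$ with $k\notin\{L-1,L\}$ satisfies $Z\lesssim T^{12}$.

\emph{The probabilities of the steps.} Let $\kappa=(1-\pi_0)/(N\pi_0)$. Then $\pi_k=\pi_0\kappa z_k$ for $k\ge1$, and $1/(2M)\le\kappa\lesssim1/M$. A step $\ell\Rightarrow\ell$ has probability $\pi_0^\ell$. For $s\ge1$, a step $\ell\Rightarrow\ell+s$ has probability
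\begin{equation}\label{eq:step}
\pi_0^\ell\sum_{j=1}^{\ell}\binom{\ell}{j}\kappa^jz^{*j}(s),
\end{equation}
where $z^{*j}(s)$ is a sum over the compositions of $s$ into $j$ positive parts.

In the first phase $s=k(v)$, and every composition with $2\le j\le\ell$ parts has a stray part. This follows from \eqref{eq:ranges} if $v\ne\iota$, and from $J>L^2N\ge L\ell$ if $v=\iota$. So $z^{*j}(s)\le j\sigma N^{j-1}$. Consequently \eqref{eq:step} equals $\pi_0^\ell\,\ell\kappa\,t(v)(v+\rho)$, where
\[
0\le t(v)\rho\le\sum_{j\ge2}\frac{(\ell\kappa)^{j-1}}{j!}\,j\sigma N^{j-1}=\sigma(e^{\ell\kappa N}-1)\lesssim\sigma T^{-45}.
\]
These errors $\rho$ sum to $\lesssim\sigma T^{-31}$ over the first phase.

In the second phase $s=s(f)$. Here $(\ell-1)\kappa\ge T^{-13}/6$ and $\ell\kappa\lesssim T^{-13}$. Divide \eqref{eq:step} by $\pi_0^\ell\ell(\ell-1)\kappa^2$. The term $j=2$ becomes $\frac12z^{*2}(s)$. By \eqref{eq:ranges}, $s$ is stray, so the term $j=1$ becomes
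\[
\frac{z_s}{(\ell-1)\kappa}\le6\sigma T^{13}.
\]
Again by \eqref{eq:ranges}, a composition with $j\ge3$ parts has a stray part, and it has at most one part in $\{L-1,L\}$. Choose the index of a stray part, and then a second index, which holds the part in $\{L-1,L\}$ if there is one. This shows that $z^{*j}(s)\le j(j-1)\sigma NZ^{j-2}$. The terms with $j\ge3$ therefore total at most
\[
\sum_{j\ge3}\frac{(\ell\kappa)^{j-2}}{j!}\,j(j-1)\sigma NZ^{j-2}=\sigma N(e^{\ell\kappa Z}-1)\lesssim\sigma T^{13}.
\]
Thus \eqref{eq:step} equals $\pi_0^\ell\,\ell(\ell-1)\kappa^2\,t(f)(f+\rho)$, where $0\le\rho-\rho_f\lesssim\sigma T^{13}/t(f)$ and $\rho_f$ is as in Lemma~\ref{lm:conv}. Every quadratic test has $\nu(f)/t(f)\le T^{-14}$. With Lemma~\ref{lm:conv}, this shows that the errors $\rho$ of the second phase sum to $\lesssim\sigma/T$.

\emph{The optimum.} The steps that add letters correspond to the listed tests $f_i$, and we have verified all hypotheses of Lemma~\ref{lm:main}. Multiplying over the steps and using \eqref{eq:N} gives
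\[
p(\theta)=C'\pi_0^M\kappa^Ne^F=C'N^{-N}\pi_0^{M-N}(1-\pi_0)^Ne^F .
\]
The integer $C'$ is the product of the factors $\ell\,t(v)$ and $\ell(\ell-1)t(f)$ above, and it does not depend on $\pi$. The function $\pi_0^{M-N}(1-\pi_0)^N$ has its unique maximum at $\pi_0=1-N/M$. Hence
\[
p(\theta)\le\tau:=C'(M-N)^{M-N}M^{-M}.
\]
Equality forces $\pi_0=1-N/M$, $\sigma=0$, and a standard point.

Conversely, a standard point defines a system by $\pi_0=1-N/M$ and $\pi_{k(v)}=t(v)v/M$. Every error term above contains a stray factor, so all errors vanish for this system and $p(\theta)=\tau$. Lemma~\ref{lm:gates} supplies the $\chi_k$, with $\lambda=T^8/M$. Since $M$ is polynomial in $n$, the pair $(\theta,\tau)$ can be computed in polynomial time.
\end{proof}

\begin{cor}\label{cor:examples}
The following hold over $\{A\}$, both for all S0L-systems and for propagating ones.
\begin{enumerate}
\item For every real algebraic number $\eta$, some sequence has a unique optimal system whose probabilities generate the field $\mathbb Q(\eta)$.
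\item Every nonempty finite simplicial complex is homeomorphic to the set of optimal systems of some sequence.
\item For some $c>0$, there are infinitely many sequences $\theta$ with a unique optimal system in which one probability has algebraic degree at least $2^{|\theta|^c}$, and another is positive but at most $2^{-2^{|\theta|^c}}$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first item, encode the single point $\eta-\lfloor\eta\rfloor$, described by its minimal polynomial and a rational isolating interval. For the second, take one variable for each vertex, with the equations $\sum_i\xi_i=1$ and $\prod_{i\in U}\xi_i=0$ for each nonface $U$.

For the third, use $2\xi_0=1$ and $\xi_{i+1}=\xi_i^2$ for $-r\le i<r$. The unique solution in the cube is $\xi_i=2^{-2^i}$. Thus $\xi_r=2^{-2^r}$, and $\xi_{-r}$ has degree $2^r$ by Eisenstein's criterion. The encoding sequence has total length polynomial in $r$.
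\end{proof}

By the first item, the frequency formula of \cite[Corollary~4.2]{lm} has no analogue for total probability, even if radicals are allowed. The third item bears on \cite[Algorithm~1]{lm}, which keeps the productions whose optimal probability is nonzero. No polynomial number of digits after the binary point is enough to distinguish all such probabilities from zero.

\section{Determining the Complexity of Inference}\label{sec:complexity}

We turn to Question B, first in its exact form and then for approximation.

\begin{thm}\label{thm:complete}
Given $\theta$ and a rational $\tau$, it is $\ER$-complete to decide whether some S0L-system has $p(\theta)\ge\tau$. This holds for every fixed nonempty alphabet, and also when the alphabet is part of the input. The same is true for propagating systems.
\end{thm}

\begin{proof}
Nonemptiness of basic sets is $\ER$-hard, so hardness follows from Theorems~\ref{thm:general} and~\ref{thm:prop}. Letters that do not occur in $\theta$ do not change the optimum.

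For membership, take a variable $X_{a\to y}\ge0$ for each letter $a$ and each substring $y$ of a string in $\theta$, excluding the empty string in the propagating case. Require $\sum_yX_{a\to y}=1$ for each $a$. Let $Z_{j,i,l}$ represent the probability that the first $i$ letters of $w_j$ produce the first $l$ letters of $w_{j+1}$. These variables are determined by $Z_{j,0,0}=1$, by $Z_{j,0,l}=0$ for $l>0$, and by
\[
Z_{j,i,l}=\sum_{l'=0}^{l}Z_{j,i-1,l'}\,X_{w_j[i]\to w_{j+1}[l'+1]\cdots w_{j+1}[l]},
\]
where $w[i]$ is the $i$th letter of $w$. Adding the inequality $\prod_{j<m}Z_{j,|w_j|,|w_{j+1}|}\ge\tau$ gives a system of polynomial size that is solvable exactly when the answer is yes.
\end{proof}

By contrast, the threshold problem for a single derivation lies in NP: one guesses the derivation and uses its relative frequencies \cite[Section~4]{lm}. So the two problems of \cite{lm} have different complexity unless $\mathrm{NP}=\ER$.

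Inequality \eqref{eq:stable} also yields a gap, which we amplify by repetition, as is done for probabilistic automata in \cite{abe}.

\begin{thm}\label{thm:approx}
Fix $0<\epsilon<1$. Given a sequence $\theta$ over $\{A\}$ and a rational $\tau>0$, it is NP-hard to distinguish
\[
\max_G p(\theta)=\tau\qquad\text{from}\qquad\max_G p(\theta)<2^{-|\theta|^{1-\epsilon}}\tau ,
\]
where $G$ ranges over all S0L-systems.
\end{thm}

\begin{proof}
Given a family of three-element sets of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each set \cite[Problem LO4]{gj}. For each set $Q$, use the sum gate $(Q,1)$. For each Boolean variable $x_\alpha$, introduce new indices $\beta,\gamma,\delta$, the product gate $(\alpha,\beta,\gamma,\delta)$, and the sum gates
\[
x_\alpha+x_\beta=1,\qquad x_\alpha+x_\beta+x_\delta=1 .
\]
These three gates are solvable exactly when $x_\alpha(1-x_\alpha)=0$. Balance the system as in Lemma~\ref{lm:gates}, and apply the construction of Theorem~\ref{thm:general} to it. Let $F^*\le0$ be the maximum of $F$ in \eqref{eq:tau}. If the instance is satisfiable, then $F^*=0$.

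Suppose that $F^*>-n^{-c}$. By \eqref{eq:stable}, every test satisfies $|f-1|\lesssim n^{-c/2}$ at an optimum, with an implied constant independent of $c$. The coordinates are $\lesssim1$, so the equations $y_\alpha=1-x_\alpha$ and all gate equations hold with error $\lesssim n^{-c/2}$. Fix a sufficiently large absolute constant $c$. Then $|x_\alpha(1-x_\alpha)|\le1/10$ for each Boolean variable, and $|\sum_{\alpha\in Q}x_\alpha-1|\le1/10$ for each set $Q$. Each such $x_\alpha$ is within $1/5$ of $0$ or $1$. After rounding, the sum over each $Q$ is an integer within $7/10$ of $1$, so the instance is satisfiable. Hence unsatisfiable instances have $F^*\le-n^{-c}$.

Now take $R$ times as many loops of the first two kinds. Choose the initial step and the loops $1\Rightarrow1$ so that the exponents of $p_0$ and $p_1$ become $R\nu(\mu_0)$ and $R\nu(\mu_1)$. The resulting sequence $\theta_R$ satisfies $p(\theta_R)=\tau_Re^{RF}$ for every system, where the rational $\tau_R$ is computed as in \eqref{eq:tau}. Also $|\theta_R|\le Rn^{c'}$ for an absolute constant $c'$. For $R=n^{\lceil(c+c')/\epsilon\rceil}$, which is polynomial in $n$, we have
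\[
Rn^{-c}\ge R^{1-\epsilon}n^{c'}\ge|\theta_R|^{1-\epsilon}.
\]
This gives the required gap.
\end{proof}

The recurrence in the proof of Theorem~\ref{thm:complete} evaluates $p(\theta)$ in polynomial time for rational probabilities. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method, including an interior point method, can therefore guarantee a system within a factor $2^{|\theta|^{1-\epsilon}}$ of optimal. The exponent is essentially best possible. Any system with $p_k\ge2^{-k-1}$ for $0\le k\le|\theta|$ gives each derivation probability at least $4^{-|\theta|}$, and so it is within a factor $4^{|\theta|}$ of optimal.

\section{Conclusion}

We asked how far the nonlinear programming approach to stochastic L-system inference can be improved, and obtained two answers.
\begin{enumerate}
\item Every nonempty basic set occurs as the set of optimal systems of a sequence, up to scaling and the addition of polynomially determined coordinates.
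\item Deciding whether a sequence can be given a prescribed probability or more is $\ER$-complete.
\end{enumerate}
Both answers hold over one letter, with or without erasing productions. Fixing the alphabet, which makes deterministic inference tractable, thus does not lower the complexity of the stochastic problem.

These are worst-case results. The sequences have many steps, and we have not tried to reduce the degrees of the polynomials that bound their length. Our constructions do not address sequences with few steps, or sequences that are typical outputs of a small stochastic L-system.

\end{document}
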